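# One-Shot Mechanisms for Private Symmetric Cone Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Song, Xue and Zhang proved that a covering semidefinite program can be solved under differential privacy while violating a number of constraints linear in the matrix dimension, and they extended this to all simple Euclidean Jordan algebras. We give a short, elementary proof of their theorem. A covering SDP with $m$ constraints has an $\alpha$-approximate solution of rank $O(\sqrt{\mathrm{OPT}\log m}/\alpha)$, so one draw of the exponential mechanism from a net of such matrices suffices. The Jordan algebra case reduces to the matrix case. The proof uses no multiplicative weights and no composition theorem, and it gives pure differential privacy with fewer violated constraints. A separate short argument reproves and sharpens their low sensitivity constraint privacy theorem.

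## 1 Introduction

When the constraints of a convex program come from individuals, publishing a solution can expose them. Hsu, Roth, Roughgarden and Ullman [HRRU14] studied linear programs under differential privacy (DP) and asked about semidefinite programs (SDPs). Song, Xue and Zhang [SXZ25] answered this question in the wider setting of symmetric cone programs (SCPs). Their main theorem concerns covering programs in which each record is an entire constraint. For $r\times r$ matrices, it gives an $(\epsilon,\delta)$-private algorithm that satisfies all but
$$O\Big(\frac{\mathrm{OPT}^2}{\epsilon\alpha^2}\sqrt{\log(1/\delta)\log \bar m}\,\Big(r\log\frac{2\,\mathrm{OPT}}{\alpha}+\log\frac{\log \bar m}{\beta}\Big)\Big)$$
constraints up to error $\alpha$, with probability $1-\beta$. Here $\bar m$ is a public bound on the number of constraints. Their proof combines a regret bound for dense multiplicative weights, a stability lemma for Bregman projections, an exponential mechanism over a net in every round, and advanced composition. The extension to SCPs constructs three more nets and repeats the analysis.

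This paper makes two contributions. (1) We prove the main theorem for its whole range of parameters (Corollary 5.3), using one net and one draw from it. A Gaussian moment computation (Lemma 4.1) replaces the regret bound, the projection lemma and the composition theorem. The result is stronger: $\delta=0$, and the factor $\mathrm{OPT}^2/\alpha^2$ becomes $\sqrt{\mathrm{OPT}}/\alpha$. (2) By an independent argument, we reprove the low sensitivity constraint privacy theorem of [SXZ25] with a single Gaussian perturbation, saving a factor $r^{1/4}$ in the error.

Both theorems assert that a private algorithm with a given accuracy exists, and neither bounds its running time. Our algorithms differ from those of [SXZ25]. Both covering algorithms take exponential time, and ours has the larger exponent (Section 6).

**Roadmap.** Section 2 discusses earlier work, and Section 3 collects definitions and textbook facts. Section 4 proves the rank reduction. Section 5 states the results, and Section 6 lists limitations. The proof of the main theorem consists of Lemma 4.1, Appendix A and the comparison of constants in Corollary 5.3. Appendix B treats low sensitivity.

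## 2 Related Work

**Private Linear and Cone Programming.** The closest work is [SXZ25], whose proof adapts the dense multiplicative weights method of [HRRU14]. It is the only earlier proof of the covering theorem that we know of. Ene, Nguyen, Nguyen and Vladu [ENNV26] sharpen that method for positive linear programs. Chu and Zhang [CZ26] solve general SCPs of dimension $k$ in polynomial time with $\widetilde O(k^{3/2}/\epsilon)$ violations, depending only logarithmically on the accuracy. They also note that the exponential mechanism attains a factor $k/\epsilon$. Since $k=\Theta(r^2)$ for SDPs, neither bound implies one linear in $r$.

**Private Selection and Output Perturbation.** Running the exponential mechanism [MT07] over a small public family is a classical strategy [KLNRS11]. Blum, Ligett and Roth [BLR13] used sampling to show that such a family contains a good member, and we follow their plan. For recent uses of low-rank structure in pure DP, see [CSS26]. Appendix B applies output perturbation [CMS11] to a regularized saddle point, as in [ZTOH22]. The saddle point is a logit equilibrium in the sense of [MP95].

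**Rank Reduction.** Gaussian sampling is a standard way to obtain approximate SDP solutions of rank $O(\log m/\alpha^2)$; see Barvinok [Bar02] and So, Ye and Zhang [SYZ08]. We need $\sqrt{\log m}$ in place of $\log m$. To get it, we borrow the idea behind the Hutch++ trace estimator of Meyer, Musco, Musco and Woodruff [MMMW21]: treat the large eigenvalues exactly and sample only the remainder.

## 3 Preliminaries

### 3.1 Notations

Logarithms are natural. We write $\mathcal S^r$ for the real symmetric $r\times r$ matrices, with inner product $\langle X,Y\rangle=\mathrm{Tr}(XY)$ and semidefinite order $\preceq$. The Frobenius norm is $\|\cdot\|_F$.

### 3.2 Euclidean Jordan Algebras and Covering Programs

Let $\mathcal J$ be a Euclidean Jordan algebra (EJA) with product $\circ$, identity $e$, rank $r$, dimension $k$ and cone of squares $\mathcal K$. Its inner product is $\langle x,y\rangle=\mathrm{Tr}(x\circ y)$, so $\mathrm{Tr}(x)=\langle e,x\rangle$ and $\mathrm{Tr}(x^2)=\|x\|_2^2$. The basic example is $\mathcal S^r$, where $\mathcal K$ is the positive semidefinite cone.

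**Lemma 3.1** (Structure of EJAs, [FK94, Chapters III–V]).

- (a) Every $x\in\mathcal J$ equals $\sum_{j=1}^r\lambda_jq_j$ for real eigenvalues $\lambda_j$ and primitive idempotents $q_j$ of trace $1$, with $\sum_jq_j=e$ and $q_i\circ q_j=0$ for $i\ne j$.
- (b) $\mathcal K$ is a closed convex cone, consisting of the elements with nonnegative eigenvalues. For $x,y\in\mathcal K$ we have $\langle x,y\rangle\ge0$.
- (c) If $\mathcal J$ is simple, then $k=r+dr(r-1)/2$, where $d$ is the Peirce constant, a positive integer when $r\ge2$. If also $r\ge4$, then $\mathcal J$ is isomorphic to the $r\times r$ Hermitian matrices over some $\mathbb F\in\{\mathbb R,\mathbb C,\mathbb H\}$. In that case $d=\dim_{\mathbb R}\mathbb F$, and the primitive idempotents are the matrices $uu^*$ for unit vectors $u\in\mathbb F^r$.

For simple $\mathcal J$, put $k_C=d(r-1)+1$, as in [SXZ25]. For $\mathcal S^r$ this equals $r$. In any EJA, write $f(x)=\sum_jf(\lambda_j)q_j$ and $\|x\|_\infty=\max_j|\lambda_j|$. Since $\|a\|_\infty e\pm a\in\mathcal K$, part (b) gives
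$$|\langle a,x\rangle|\le\|a\|_\infty\mathrm{Tr}(x)\qquad\text{for all }a\in\mathcal J,\ x\in\mathcal K.\tag{1}$$

**Definition 3.2** (Covering SCP). Given $m\ge1$ elements $a_i\in\mathcal K$ with $\|a_i\|_\infty\le1$, the covering SCP is
$$\mathrm{OPT}=\min\{\mathrm{Tr}(x):\ x\in\mathcal K,\ \langle a_i,x\rangle\ge1\text{ for all }i\in[m]\}.$$
A covering SDP is the case $\mathcal J=\mathcal S^r$, with constraints $0\preceq A_i\preceq I$.

By (1), $\mathrm{OPT}\ge1$. Scaling an optimal solution gives a feasible point of any trace $V\ge\mathrm{OPT}$.

### 3.3 Differential Privacy

**Definition 3.3** ([DMNS06, DR14]). A mechanism $\mathcal M$ is $(\epsilon,\delta)$-private if
$$\Pr[\mathcal M(D)\in S]\le e^\epsilon\Pr[\mathcal M(D')\in S]+\delta$$
for all neighbors $D,D'$ and all events $S$. When $\delta=0$ we call it $\epsilon$-private.

Applying a fixed function to the output preserves privacy. Under *high sensitivity constraint privacy*, neighbors differ by adding or removing one constraint. Under *low sensitivity constraint privacy*, they share $m$ and the right-hand sides, and $\max_i\|a_i-a_i'\|_\infty\le\Delta_\infty$.

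The following two facts are needed only in Appendix B.

**Lemma 3.4** ([DR14, Theorem A.1]; [LM00]). Let $z\sim\mathcal N(0,\sigma^2I)$ in a $k$-dimensional Euclidean space, and let $\epsilon_0,\delta,\beta\in(0,1)$.

- (a) If $\|f(D)-f(D')\|_2\le\Delta_2$ for all neighbors and $\sigma>\Delta_2\sqrt{2\log(1.25/\delta)}/\epsilon_0$, then $f(D)+z$ is $(\epsilon_0,\delta)$-private.
- (b) With probability at least $1-\beta$, $\|z\|_2\le\sigma(\sqrt k+\sqrt{2\log(1/\beta)})$.

## 4 A Rank Reduction for Covering Programs

Private selection from a public set $N$ of candidates costs about $\log|N|/\epsilon$ violated constraints. For a net of all positive semidefinite matrices of a given trace, $\log|N|$ is of order $r^2$, which is too large. We therefore look for a solution of low rank.

Suppose we replace a solution $X$ by the empirical covariance of $\ell$ samples from $\mathcal N(0,X)$. If $X$ has rank one, the relative fluctuations are of order $\ell^{-1/2}$, although no sampling was needed at all. The large eigenvalues cause the variance, and they are cheap to keep. Once we keep the top $\ell$ of them, the fluctuations drop to order $\ell^{-1}$.

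**Lemma 4.1** (Rank reduction). Let $0\preceq A_1,\dots,A_m\preceq I$. Let $X\succeq0$ have trace $V$ and satisfy $\langle A_i,X\rangle\ge1$ for all $i$. Let $\alpha\in(0,1]$, and let $\ell\ge4\sqrt{V\log m}/\alpha$ be a positive integer. Then some $U\in\mathbb R^{r\times2\ell}$ satisfies
$$\|U\|_F^2=V\qquad\text{and}\qquad\langle A_i,UU^\top\rangle\ge1-\alpha/2\quad\text{for all }i\in[m].$$

*Proof.* Split the spectral decomposition as $X=H+T$, where $H$ carries the $\ell$ largest eigenvalues (all of them if $\ell\ge r$). Then $0\preceq T\preceq(V/\ell)I$. Draw independent vectors $g_1,\dots,g_\ell\sim\mathcal N(0,I_r)$ and set
$$Y=H+\frac1\ell\sum_{j=1}^\ell T^{1/2}g_jg_j^\top T^{1/2}.$$
This matrix is positive semidefinite, has rank at most $2\ell$ and positive trace, and satisfies $\mathbb E Y=X$.

Fix $i$. The eigenvalues $\mu_1,\dots,\mu_r$ of $T^{1/2}A_iT^{1/2}$ lie in $[0,V/\ell]$ and sum to $\langle A_i,T\rangle$. Put $t=\alpha\ell^2/(4V)$, so that $2t\mu_h/\ell\le\alpha/2$ for every $h$. Then
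$$
\begin{aligned}
\mathbb E\,e^{-t\langle A_i,Y\rangle}
&=e^{-t\langle A_i,H\rangle}\prod_{h=1}^r(1+2t\mu_h/\ell)^{-\ell/2}\\
&\le e^{-t\langle A_i,H\rangle-t(1-\alpha/4)\langle A_i,T\rangle}\\
&\le e^{-t(1-\alpha/4)}.
\end{aligned}
$$
The first step uses rotation invariance and $\mathbb E e^{-c\xi^2}=(1+2c)^{-1/2}$ for $\xi\sim\mathcal N(0,1)$ and $c\ge0$. The second uses $\log(1+z)\ge z(1-z/2)$ for $z\ge0$. The third uses $\langle A_i,H\rangle\ge0$ and $\langle A_i,H+T\rangle\ge1$.

Let $M=\min_i\langle A_i,Y\rangle$. Jensen's inequality and a sum over $i$ give
$$e^{-t\,\mathbb EM}\le\mathbb E e^{-tM}\le m\,e^{-t(1-\alpha/4)}.$$
The condition on $\ell$ says that $(\log m)/t\le\alpha/4$. Hence
$$\mathbb EM\ge1-\alpha/2=(1-\alpha/2)\,\mathbb E\,\mathrm{Tr}(Y)/V.$$
Some outcome therefore has $M\ge(1-\alpha/2)\mathrm{Tr}(Y)/V$. For that outcome, factor $VY/\mathrm{Tr}(Y)$ as $UU^\top$. ∎

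The matrix $U$ appears only in the analysis, so its dependence on the private data costs nothing.

## 5 Private Symmetric Cone Programming

### 5.1 High Sensitivity Constraint Privacy

As in [SXZ25], the algorithm receives public bounds $V\ge\mathrm{OPT}$ and $\bar m\ge m$. We take $\alpha\in(0,1]$ and $\bar m\ge3$, and call constraint $i$ *violated* at $x$ if $\langle a_i,x\rangle<1-\alpha$.

**Algorithm 1** (Private covering SDP solver).

1. Set $\ell=\lceil4\sqrt{V\log\bar m}/\alpha\rceil$.
2. Without reading the constraints, fix a maximal $(\alpha/4)$-separated subset $N$ of the sphere $\{W\in\mathbb R^{r\times2\ell}:\|W\|_F^2=V\}$, in the Frobenius norm.
3. For $W\in N$, let $\mathrm{viol}(W)$ be the number of constraints violated at $WW^\top$.
4. Draw $W\in N$ with probability proportional to $e^{-\epsilon\,\mathrm{viol}(W)}$, and return $WW^\top$.

**Theorem 5.1** (Informal version of Theorem A.1). Algorithm 1 is $\epsilon$-private and returns a positive semidefinite matrix of trace $V$. With probability at least $1-\beta$, the number of violated constraints is
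$$O\Big(\frac{r\sqrt{V\log\bar m}}{\epsilon\alpha}\log\frac{2V}\alpha+\frac1\epsilon\log\frac1\beta\Big).$$

Lemma 4.1 shows that some point of $N$ violates no constraint, and the rest of the proof is counting. Other cones need no new privacy analysis. A covering SCP over a simple EJA can be rewritten, one constraint at a time, as a covering SDP with matrices of size at most $2k_C$.

**Theorem 5.2** (Informal version of Theorem A.3). The same guarantee is achievable for covering SCPs over any simple EJA, with $k_C$ in place of $r$.

This gives the main theorem of [SXZ25]. The case $\mathcal J=\mathcal S^r$ below is their Theorem 5.1, and the general case is their Theorem 5.2.

**Corollary 5.3** (Main theorem of [SXZ25]). Consider a feasible covering SCP with $m\ge3$ constraints over a simple EJA, with $\mathrm{OPT}$ and $\bar m\ge m+1$ given as public inputs. Let $\epsilon\in(0,1]$, $\delta\in(0,1/2]$, $\beta\in(0,1)$, $\alpha\in(0,\mathrm{OPT}]$ and
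$$s\ge100\cdot\frac{\mathrm{OPT}^2}{\epsilon\alpha^2}\sqrt{\log(1/\delta)\log\bar m}\,\Big(k_C\log\frac{2\,\mathrm{OPT}}\alpha+\log\frac{\log\bar m}\beta\Big).$$
Some algorithm returns $x^*\in\mathcal K$ of trace $\mathrm{OPT}$ that, with probability at least $1-\beta$, violates fewer than $s$ constraints. It is $(\epsilon,\delta)$-private under high sensitivity constraint privacy whenever the public input $\mathrm{OPT}$ is at least $1$, whether or not that input is correct.

*Proof.* If $\alpha\ge1$, no point of $\mathcal K$ violates a constraint, so return $\mathrm{OPT}\cdot e/r$. Otherwise apply Theorem A.3 with $V=\mathrm{OPT}$. Its bound is at most $s$, because $\sqrt V/\alpha\le V^2/\alpha^2$, $\log\bar m\ge1$ and $100\sqrt{\log2}>80$. ∎

The additional hypothesis $m\ge s$ in [SXZ25] is not needed.

### 5.2 Low Sensitivity Constraint Privacy

Now let $\mathcal J$ be any EJA, and consider constraints $\langle a_i,x\rangle\le b_i$ for $i\in[m]$, with $b$ public.

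**Theorem 5.4** (Informal version of Theorem B.3). Suppose some point of $\mathcal K$ with trace $1$ is feasible. There is an algorithm, $(\epsilon,\delta)$-private under low sensitivity constraint privacy, that returns $x^*\in\mathcal K$ of trace $1$. With probability at least $1-\beta$, every $i$ satisfies
$$\langle a_i,x^*\rangle\le b_i+\frac{\Delta_\infty^{1/2}k^{1/4}}{\epsilon^{1/2}}\cdot\mathrm{polylog}(r,m,1/\beta,1/\delta).$$

Theorem 5.4 of [SXZ25] has $r^{1/4}k^{1/4}$ in place of $k^{1/4}$. Our proof shows that the *square root* of an entropy-regularized solution has small $\ell_2$ sensitivity. We perturb that square root once, then normalize and square it, which gives a point of the cone with trace $1$.

## 6 Conclusion

Both constraint privacy theorems of [SXZ25] follow from mechanisms that release a single random sample. For covering programs, the dependence on $r\sqrt{\log m}$ comes from the number of parameters of a low-rank approximate solution.

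Three limitations remain. (1) Algorithm 1 enumerates $\exp(O(r\ell\log(2V/\alpha)))$ candidates. The solver of [SXZ25] enumerates $\exp(O(r\log(2V/\alpha)))$ per round, so ours is slower. (2) We prove the guarantees of [SXZ25] with new algorithms and do not reanalyze their multiplicative weights procedures. We also do not revisit their scalar and objective privacy results. (3) As in their work, a bound on $\mathrm{OPT}$ must be public.

# Appendix

## A High Sensitivity Constraint Private SCP

Throughout this appendix, $\epsilon>0$, $\alpha\in(0,1]$, $V\ge1$ and $\bar m\ge3$ are public, and $\beta\in(0,1)$.

### A.1 Private Solver for Covering SDP

**Theorem A.1** (Formal version of Theorem 5.1). Algorithm 1 is $\epsilon$-private on all instances and returns $X^*\succeq0$ with $\mathrm{Tr}(X^*)=V$. Suppose the instance is feasible, with $\mathrm{OPT}\le V$ and $m\le\bar m$. Then, with probability at least $1-\beta$, the number of constraints violated at $X^*$ is less than
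$$s=\frac1\epsilon\Big(\frac{40\,r\sqrt{V\log\bar m}}{\alpha}\log\frac{2V}\alpha+\log\frac1\beta\Big).$$

*Proof.* Every candidate $WW^\top$ is positive semidefinite and has trace $\|W\|_F^2=V$.

*Privacy.* Adding a constraint multiplies each weight $e^{-\epsilon\,\mathrm{viol}(W)}$ by $1$ or $e^{-\epsilon}$. It therefore multiplies their sum by a factor in $[e^{-\epsilon},1]$, and each probability by a factor in $[e^{-\epsilon},e^\epsilon]$.

*Size of the net.* The open balls of radius $\alpha/8$ around the points of $N$ are disjoint and lie in a ball of radius $\sqrt V+\alpha/8$. Comparing volumes gives $|N|\le(1+8\sqrt V/\alpha)^{2r\ell}$. Since $\ell\le5\sqrt{V\log\bar m}/\alpha$ and $1+8\sqrt V/\alpha\le(2V/\alpha)^4$, we obtain $|N|e^{-\epsilon s}\le\beta$.

*Accuracy.* Take $U$ from Lemma 4.1, applied to a feasible point of trace $V$. By maximality of $N$, some $W_0\in N$ has $\|W_0-U\|_F\le\alpha/4$. As $A_i\preceq I$, the triangle inequality gives, for every $i$,
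$$\langle A_i,W_0W_0^\top\rangle=\|A_i^{1/2}W_0\|_F^2\ge\big(\sqrt{1-\alpha/2}-\alpha/4\big)^2\ge1-\alpha.$$
Thus $W_0$ has weight $1$, so the total weight is at least $1$. The candidates with at least $s$ violations have combined weight at most $|N|e^{-\epsilon s}\le\beta$. ∎

### A.2 Private Solver for Covering SCP

**Lemma A.2** (Lifting to matrices). For every simple EJA $\mathcal J$, there are an integer $n\le2k_C$ and a trace-preserving linear map $\pi:\mathcal S^n\to\mathcal J$ that sends the positive semidefinite cone onto $\mathcal K$.

*Proof.* We use Lemma 3.1(c) to define a map $\Phi:\mathbb R^n\to\mathcal K$.

- If $r\le3$, identify $\mathcal J$ isometrically with $\mathbb R^n$, where $n=k$, and put $\Phi(u)=u^2$. For $r=1,2,3$, the pair $(n,2k_C)$ is $(1,2)$, $(d+2,2d+2)$ and $(3d+3,4d+2)$, respectively.
- If $r\ge4$, identify $\mathbb F^r$ with $\mathbb R^n$, where $n=dr\le2d(r-1)$, and put $\Phi(u)=uu^*$.

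In both cases $n\le2k_C$, $\mathrm{Tr}\,\Phi(u)=\|u\|_2^2$, and the image of $\Phi$ contains every primitive idempotent. The coordinates of $\Phi$ are real quadratic forms, so $\Phi(u)=\pi(uu^\top)$ for a linear map $\pi$. This map preserves the trace of each $uu^\top$, hence of every symmetric matrix. It sends the positive semidefinite cone onto the convex cone generated by the image of $\Phi$. By Lemma 3.1(a) and (b), that cone is $\mathcal K$. ∎

**Theorem A.3** (Formal version of Theorem 5.2). For covering SCPs over a simple EJA, there is an algorithm that is $\epsilon$-private on all instances and returns $x^*\in\mathcal K$ with $\mathrm{Tr}(x^*)=V$. Suppose the instance is feasible, with $\mathrm{OPT}\le V$ and $m\le\bar m$. Then, with probability at least $1-\beta$, the number of constraints violated at $x^*$ is less than
$$\frac1\epsilon\Big(\frac{80\,k_C\sqrt{V\log\bar m}}{\alpha}\log\frac{2V}\alpha+\log\frac1\beta\Big).$$

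*Proof.* Take $\pi$ from Lemma A.2, and define $A_i\in\mathcal S^n$ by $\langle A_i,X\rangle=\langle a_i,\pi(X)\rangle$. For $X\succeq0$, Lemma 3.1(b) and (1) place this number in $[0,\mathrm{Tr}(X)]$. Hence $0\preceq A_i\preceq I$. By Lemma A.2, the covering SDP with these constraints has the same optimal value as the SCP.

Run Algorithm 1 on this SDP and return $x^*=\pi(X^*)$. Each $A_i$ depends only on $a_i$, so neighboring SCPs give neighboring SDPs. The point $x^*$ lies in $\mathcal K$, has trace $V$, and violates the same constraints as $X^*$. All claims now follow from Theorem A.1, with $n\le2k_C$ in place of $r$. ∎

## B Low Sensitivity Constraint Private SCP

Here $\mathcal J$ is any EJA, $\mathcal K_1=\{x\in\mathcal K:\mathrm{Tr}(x)=1\}$, and $\Delta=\Delta_\infty>0$. Note that $\|\sqrt x\|_2=1$ for $x\in\mathcal K_1$.

### B.1 Stability of a Regularized Solution

We start with Jordan algebra versions of two familiar matrix inequalities. The second is proved in the same way as Klein's inequality. Both apply in particular to $\mathbb R^m$ with the coordinatewise product.

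**Lemma B.1.**

- (a) If $\|u\|_2=\|v\|_2=1$, then $|\langle a,u^2-v^2\rangle|\le2\|a\|_\infty\|u-v\|_2$ for every $a\in\mathcal J$.
- (b) If $x$ and $x'$ have positive eigenvalues, then $\langle\log x-\log x',x-x'\rangle\ge4\|\sqrt x-\sqrt{x'}\|_2^2$.

*Proof.* (a) Write the quadratic form $w\mapsto\langle a,w^2\rangle$ as $\langle w,Qw\rangle$ with $Q$ self-adjoint. By (1), the operator norm of $Q$ is at most $\|a\|_\infty$. Now use $\langle a,u^2-v^2\rangle=\langle u-v,Q(u+v)\rangle$.

(b) Take spectral decompositions $x=\sum_i\lambda_iq_i$ and $x'=\sum_j\lambda_j'q_j'$. The numbers $P_{ij}=\langle q_i,q_j'\rangle$ are nonnegative, with all row and column sums equal to $1$. Expanding both sides therefore shows that, for any functions $f$ and $g$,
$$\langle f(x)-f(x'),g(x)-g(x')\rangle=\sum_{i,j}P_{ij}\big(f(\lambda_i)-f(\lambda_j')\big)\big(g(\lambda_i)-g(\lambda_j')\big).$$
So it suffices to prove $(\log s-\log t)(s-t)\ge4(\sqrt s-\sqrt t)^2$ for $s\ge t>0$. This is the Cauchy–Schwarz inequality applied to $\int_t^s y^{-1/2}\,dy$. ∎

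Fix $\tau>0$. Call $(p,x)$ an *equilibrium* if $p$ is a probability vector on $[m]$, $x\in\mathcal K_1$, and
$$p_i\propto\exp\Big(\frac{\langle a_i,x\rangle-b_i}\tau\Big),\qquad x\propto\exp\Big(-\frac1\tau\sum_ip_ia_i\Big).\tag{2}$$

**Lemma B.2.** Every instance has a unique equilibrium $(p,x)$. Moreover:

- (a) Neighboring instances satisfy $\|\sqrt x-\sqrt{x'}\|_2\le\Delta/\tau$.
- (b) If some $y\in\mathcal K_1$ is feasible, then $\langle a_i,x\rangle\le b_i+\tau\log(mr)$ for all $i$.

*Proof.* After normalization, the right-hand sides of (2) define a continuous self-map of a compact convex set. Brouwer's fixed point theorem gives an equilibrium.

(a) Let $(p,x)$ and $(p',x')$ be any equilibria of neighboring instances. Put $c_i=a_i-a_i'$, $h_p=\|\sqrt p-\sqrt{p'}\|_2$ and $h_x=\|\sqrt x-\sqrt{x'}\|_2$. Then
$$
\begin{aligned}
2\tau(h_p+h_x)^2
&\le\tau\langle\log p-\log p',p-p'\rangle+\tau\langle\log x-\log x',x-x'\rangle\\
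&=\sum_i(p_i-p_i')\big(\langle a_i,x\rangle-\langle a_i',x'\rangle\big)-\sum_i\langle p_ia_i-p_i'a_i',x-x'\rangle\\
&=\sum_i(p_i-p_i')\langle c_i,x'\rangle+\sum_ip_i'\langle c_i,x'-x\rangle\\
&\le2\Delta(h_p+h_x).
\end{aligned}
$$
The first step uses $(h_p+h_x)^2\le2(h_p^2+h_x^2)$ and Lemma B.1(b). The second substitutes (2); the normalizing constants vanish because $p-p'$ and $x-x'$ have trace zero. The third is an expansion. The last uses $|\langle c_i,x'\rangle|\le\Delta$ and Lemma B.1(a), once in $\mathbb R^m$ and once in $\mathcal J$.

Hence $h_p+h_x\le\Delta/\tau$. The same computation with every $c_i=0$ proves uniqueness.

(b) For real numbers $v_1,\dots,v_n$ and probabilities $w_j=e^{v_j/\tau}/Z$, we have
$$\sum_jw_jv_j=\tau\log Z+\tau\sum_jw_j\log w_j\ge\max_jv_j-\tau\log n.$$
Let $g=\sum_ip_ia_i$. Applying this inequality to $p$, and then to the eigenvalues of $x$, gives
$$\max_i(\langle a_i,x\rangle-b_i)\le\langle g,x\rangle-\sum_ip_ib_i+\tau\log m,\qquad\langle g,x\rangle\le\lambda_{\min}(g)+\tau\log r.$$
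Finally, $g-\lambda_{\min}(g)e\in\mathcal K$ and $y$ is feasible, so $\lambda_{\min}(g)\le\langle g,y\rangle\le\sum_ip_ib_i$. ∎

### B.2 Privacy and Utility Guarantees

**Theorem B.3** (Formal version of Theorem 5.4). Let $\epsilon\in(0,1]$ and $\delta,\beta\in(0,1)$. Put
$$\kappa=\frac{2\Delta\sqrt{\log(1.25/\delta)}}\epsilon,\qquad B=4\kappa\big(\sqrt k+\sqrt{2\log(1/\beta)}\big),\qquad\tau=\sqrt{\frac{B}{\log(2mr)}}.$$
Let $(p,x)$ be the equilibrium, draw $z\sim\mathcal N(0,(\kappa/\tau)^2I)$ in $\mathcal J$, and return
$$x^*=v^2\in\mathcal K_1,\qquad\text{where }v=\frac{\sqrt x+z}{\|\sqrt x+z\|_2}.$$
This mechanism is $(\epsilon,\delta)$-private under low sensitivity constraint privacy. If some point of $\mathcal K_1$ is feasible, then with probability at least $1-\beta$,
$$\langle a_i,x^*\rangle\le b_i+2\sqrt{B\log(2mr)}\qquad\text{for all }i\in[m].$$

*Proof.* The output is a function of $\sqrt x+z$, which is almost surely nonzero. Privacy follows from Lemma B.2(a) and Lemma 3.4(a) with $\epsilon_0=3\epsilon/4$.

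Since $\sqrt x$ is a unit vector, normalization moves $\sqrt x+z$ by at most $\|z\|_2$. Thus $\|v-\sqrt x\|_2\le2\|z\|_2$. Under the normalization $\|a_i\|_\infty\le1$, which we assume here and in Theorem 5.4 as [SXZ25] do, Lemmas B.1(a) and B.2(b) give
$$\langle a_i,x^*\rangle-b_i\le\tau\log(mr)+4\|z\|_2\qquad\text{for all }i.$$
By Lemma 3.4(b), $4\|z\|_2\le B/\tau$ with probability at least $1-\beta$. Substituting the value of $\tau$ gives the stated bound. ∎
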